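# Active acquisition for Gaussian process surrogates of discontinuous simulation models: lower bounds and a sharp one-parameter rate

Claude

*Autonomous unpublished manuscript*

**Keywords:** Gaussian process regression; Active acquisition; Discontinuous response; Maximum entropy design; Total positivity

## Abstract

Gaussian process surrogates converge slowly when a simulated response jumps at a parameter threshold, and Barde (2024) suggests active acquisition of training runs as a remedy. This paper establishes limits to that remedy for the radial basis function kernel, under squared error truncated at one.

Consider a scalar response with one parameter, observed in $S$ runs with Gaussian errors of variance $1/T$. If the design, length scale and nugget are independent of these errors, the expected loss is at least of order $S^{-5/4}/\ln(ST)$, even when the threshold is known. For piecewise polynomial responses and $T\ge S^{7/4}$, bisection followed by interpolation on a weighted maximum entropy design achieves order $S^{-5/4}\ln^3S$. Both results follow from a two-sided inequality for Gaussian kernel determinants.

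For the full multivariate surrogate, with $V$ isotropic kernels and $m$ inducing points each, no acquisition rule gives a loss below order $1/(Vm)$. Without inducing points, and with at least two parameters, the bound is $1/(VS)$.

## 1. Introduction

Large simulation models can only be run a limited number of times, so their estimation often relies on a surrogate. In the BEGRS framework of Barde (2024), this is a one-step-ahead Gaussian process (GP) with radial basis function (RBF) kernels, trained on a design fixed in advance. Its justification is a polylogarithmic regret bound that extends Seeger et al. (2008), and this guarantees convergence for responses in the kernel's Hilbert space. Responses that jump when a parameter crosses a threshold are excluded. Barde identifies them as a weakness and proposes, following Lamperti et al. (2018), to add runs where the surrogate predicts poorly.

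The potential gain seems large. A fixed design of $S$ runs locates a threshold only to within order $1/S$, whereas bisection locates it exponentially fast (see Castro et al., 2005, for noisy versions). The question is how much of this information a GP can use.

For a scalar response with one parameter, the answer is the exponent $5/4$. Under the conditions in the abstract, and for run lengths polynomial in $S$, active acquisition improves the rate $1/S$ by a factor $S^{1/4}$ and no more, up to logarithms. The lower bound holds for every length scale and nugget. A deterministic version also covers rules that reuse their own training errors: these must either incur the same loss or be unstable on a set of comparable length. Simpler bounds are obtained for the full BEGRS surrogate.

Three strands of earlier work are close.

- **Information gain and sparsity.** Burt et al. (2020) bound the number of inducing points from below, and Janz et al. (2026) give sharp rates for the maximal information gain. Both take the kernel as fixed.
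- **Approximation by sums of Gaussians.** With free widths, Hangelbroek and Ron (2010) match wavelet rates and Darrow (2026) determines root-exponential rates for piecewise analytic functions. With a common width $\ell$, Erdélyi (2006) bounds the slope of a bounded sum of $S$ Gaussians by a multiple of $\sqrt S/\ell$. As $\ell$ may be of order $1/S$, this leaves room for a transition of width $S^{-3/2}$. The stronger bound here uses the way GP regression chooses its coefficients.
- **Stability of interpolation.** Platte and Driscoll (2005) analyse the Runge phenomenon for Gaussians with equally spaced centres, and Fornberg and Zuev (2007) observe that local refinement can trigger it. Platte et al. (2011) prove a trade-off between accuracy and stability for equally spaced data. The results here quantify how much refinement is possible when the design is arbitrary.

Section 2 presents the lower bounds, section 3 the matching design, and section 4 the remaining limitations. Notation and proofs are in the appendices.

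## 2. Gaussian process surrogates near a threshold

### 2.1. The one-parameter surrogate: setup and loss

Let the response be

$$f(\theta)=f_0(\theta)+\operatorname{sgn}(\theta-\tau)f_1(\theta),\qquad \theta\in[-1,1],\tag{1}$$

where $f_0,f_1$ are Lipschitz, $|\tau|\le1/2$, $f_1(\tau)\neq0$ and $\operatorname{sgn}0=1$. Positive constants $c,C$ may depend on $f$ and change between lines. They never depend on the design or hyperparameters.

At most $S\ge3$ runs, at points $\theta_s\in[-1,1]$, produce outputs $y_s$. With kernel $\exp(-(\theta-\theta')^2/\ell^2)$, kernel matrix $\mathbf K$ and nuggets $\lambda_s$, the GP mean is

$$\hat f(\theta)=\mathbf k(\theta)^T\big(\mathbf K+\operatorname{diag}(\lambda_s)\big)^{-1}\mathbf y=\sum_s u_s(\theta)y_s.\tag{2}$$

Zero nuggets, with distinct points, give interpolation.

Equation (2) is the usual emulator of a simulated moment. It also describes a one-step-ahead surrogate in which the lag enters linearly. For $Y_t=f(\theta)Y_{t-1}+\eta_t$, take noise variance $\sigma^2$ and the kernel $B^2YY'\exp(-(\theta-\theta')^2/\ell^2)$. The prediction is then $\hat f(\theta)Y_{t-1}$, where $y_s$ is the least squares slope in run $s$ and $\lambda_s=\sigma^2/(B^2\sum_tY_{s,t-1}^2)$.

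Accuracy is measured by

$$\mathcal E(\hat f)=\int_{-1}^1\min\{1,(\hat f-f)^2\}\,d\theta.\tag{3}$$

Lower bounds on (3) also apply to the integrated squared error. They carry over to predictive Kullback–Leibler divergence as well, since the divergence from $\mathcal N(f,\sigma^2)$ to any Gaussian with mean $\hat f$ is at least $\frac12\ln(1+(\hat f-f)^2/\sigma^2)$.

### 2.2. Posterior correlation and the limit to refinement

Rescale so that $K(x,z)=e^{-(x-z)^2}$. For increasing vectors $\mathbf a,\mathbf b\in\mathbb R^n$, let $D(\mathbf a,\mathbf b)=\det[K(a_i,b_j)]$. This is positive, by strict total positivity of the Gaussian kernel (Karlin, 1968). Finite sets are identified with increasing vectors.

Let $K_Z$ be the GP covariance conditional on exact observations at a finite set $Z$, and let $P_Z(x)=K_Z(x,x)^{1/2}$. The set $Z$ cuts the segment between $x$ and $z$ into pieces. Write $\Gamma_Z(x,z)$ for the sum of their squared lengths.

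**Proposition 1.** *For increasing $\mathbf a,\mathbf b$, with $\mathbf w=(\mathbf a+\mathbf b)/2$,*

$$\sqrt{D(\mathbf a,\mathbf a)D(\mathbf b,\mathbf b)}\;\le\;e^{\|\mathbf a-\mathbf b\|^2}D(\mathbf a,\mathbf b)\;\le\;D(\mathbf w,\mathbf w).\tag{4}$$

*In particular, for every finite $Z$ and $x,z\notin Z$,*

$$|K_Z(x,z)|\ge P_Z(x)P_Z(z)\,e^{-\Gamma_Z(x,z)}.\tag{5}$$

**Proof.** See appendix B.

In absolute value, the posterior correlation is therefore at least the product of the prior correlations across the intervening gaps. On a regular grid, this agrees with the exponential rate in the cardinal function approximation of Boyd and Wang (2009). The right inequality in (4) is an instance of the classical log-concavity of heat kernels on convex sets (Brascamp and Lieb, 1976). The left one is, to our knowledge, new.

Inequality (5) means that a dense cluster of runs transmits disturbances over long distances. To state the consequence, define the unstable set

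$$U_Q=\Big\{\theta\in[-1,1]:\sum_s|u_s(\theta)|>Q\Big\}.$$

**Proposition 2.** *Let $Q\ge S$ and $|y_s|\le Q$. Suppose the nuggets are all zero, or all lie in $[\lambda,Q\lambda]$ for some $\lambda>0$. Then, for every design and length scale,*

$$\mathcal E(\hat f)+|U_Q|\;\ge\;\frac{c}{S^{5/4}\ln Q}.\tag{6}$$

**Proof.** See appendix B.

The bound is deterministic, so it applies to the outcome of any acquisition rule. The term $|U_Q|$ can be removed when the training errors are fresh. Model the output of a run of length $T\ge1$ by

$$y_s=f(\theta_s)+\varepsilon_s,\qquad \varepsilon_s\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1/T).\tag{7}$$

**Corollary.** *Under (7), let the design, the length scale and a common nugget be independent of the errors $\varepsilon_s$. They may depend on $f$ and on any amount of pilot data. Then*

$$E\,\mathcal E(\hat f)\ge\frac{c}{S^{5/4}\ln(ST)}.$$

The origin of the exponent can be outlined, ignoring logarithms. Start at any run and move to the first gap wider than $g$ length scales. By (5), the correlation falls by a factor of at most about $e^{Sg^2}$. Stability forces the posterior standard deviation in that gap to be at least about $e^{-C/g^2}$. These two facts bound the log-norm of the surrogate by a multiple of $Sg^2+g^{-2}$, which is smallest at $g=S^{-1/4}$. A function of that norm resolves only a fraction $S^{-1/4}$ of a length scale. Finally, $S$ Gaussians cover the interval only if $\ell$ is at least of order $1/S$.

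### 2.3. The full surrogate: lags, coregionalization and inducing points

In BEGRS, an input $x\in\mathbb R^d$ contains $M\ge1$ lagged observables and $d_\Theta\ge1$ parameters. The mean prediction has the form

$$\hat f(x)=\sum_{v=1}^V\mathbf B_v\sum_j\alpha_{vj}\exp\big(-\|x-z_{vj}\|^2/\ell_v^2\big).\tag{8}$$

The centres $z_{vj}$ are inducing points in the variational version and training inputs in the exact version.

Suppose that the one-step mean is $f=f_0+\operatorname{sgn}(\theta_1-\tau)f_1$, with $f_0,f_1$ locally Lipschitz. Assume $f_1\ne0$ at some point with $\theta_1=\tau$, near which the evaluation distribution $\nu$ has a density bounded below. Put $\mathcal E_\nu=\int\min\{1,\|\hat f-f\|^2\}\,d\nu$. Constants may now depend on $\nu$.

**Proposition 3.** *The following hold for all designs, run lengths, data and hyperparameters.*

*(i) With $m$ inducing points per latent process, $\mathcal E_\nu\ge c/(Vm)$.*

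*(ii) For the exact surrogate with $S$ runs and $d_\Theta\ge2$, $\mathcal E_\nu\ge c/(VS)$.*

*(iii) For the exact surrogate with $d_\Theta=M=V=1$, loading $B$, noise level $\sigma$ and training outputs $\mathbf y$,*

$$\mathcal E_\nu\ge\frac{c}{\Psi+S\sqrt\Psi},\qquad \Psi=\ln\big(3S+|B|\,\|\mathbf y\|/\sigma\big).$$

**Proof.** See appendix B.

With $N$ training observations, Barde (2024) quotes a requirement of $O((\ln N)^d)$ inducing points. Part (i) shows that, in the presence of a threshold, this leaves a loss of at least order $(\ln N)^{-d}$ however the runs are acquired.

## 3. Active acquisition attaining the bound

### 3.1. A two-stage training design

Return to (1), (2) and (7). The first stage locates the threshold. Divide $[-1,1]$ into $\lceil\sqrt S\rceil$ equal cells, simulate at their endpoints, and retain the cell with the largest absolute difference in outputs. Halve it $\lceil2\log_2S\rceil$ times by the same rule, and let $\hat\tau$ be the final midpoint. These pilot runs are then discarded.

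For the second stage, set

$$L=\ln S,\qquad \ell=\frac LS,\qquad \rho=\frac{S^{1/4}}L,\qquad h=\frac{30L}\rho,\qquad x=\frac{\theta-\hat\tau}\ell.$$

Call a point of $[-1,1]$ *admissible* if $|x|\ge h$. Among finite admissible sets $X$ of any size, choose one maximizing

$$\Phi(X)=D(X,X)\exp\Big(2\sum_{x\in X}\psi(x)\Big),\qquad \psi(x)=\max\Big\{\rho^2-\frac{|x|}{\rho L^2},\;3L\Big\}.\tag{9}$$

Simulate at these points and use (2) with zero nugget. Criterion (9) is maximum entropy sampling (Shewry and Wynn, 1987) with a reward, in the manner of weighted Fekete points (Saff and Totik, 1997).

**Proposition 4.** *Let $f_0,f_1$ be polynomials and let $S$ be sufficiently large. If $|\hat\tau-\tau|\le\ell h/2$, a maximizer of (9) exists and has at most $S/2$ points. At every admissible $\theta$,*

$$\sum_su_s(\theta)^2\le C\sqrt S,\qquad \Big|\sum_su_s(\theta)f(\theta_s)-f(\theta)\Big|\le CS^{-2}.\tag{10}$$

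*Under (7) with $T\ge S^{7/4}$, the two-stage rule uses at most $S$ runs and satisfies*

$$E\,\mathcal E(\hat f)\le CS^{-5/4}\ln^3S.$$

**Proof.** See appendix C.

### 3.2. What the design gains and requires

The rule satisfies the independence condition of the Corollary. The exponent $5/4$ is therefore exact when $S^{7/4}\le T\le S^A$ for a fixed $A$.

By comparison, any fixed design leaves a gap of length at least $1/(S+1)$ in $[-1/2,1/2]$. Two thresholds within that gap generate the same data, so every estimator has worst-case loss at least $c/S$.

The optimal rate is obtained by refining gradually. The reward in (9) is raised over a parameter interval of length about $S^{-1/4}$, although the unresolved zone has length about $S^{-5/4}$. A very small nugget is also essential. If $1/\lambda$ and the outputs are bounded by powers of $S$, then $\|\hat f\|\le\|\mathbf y\|/\sqrt\lambda$ and Lemma 2 below give $\mathcal E(\hat f)\ge c/(S\sqrt{\ln S})$.

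## 4. Conclusion

Locating a threshold is much easier than making a stationary RBF surrogate reproduce it. In the one-parameter model, with long runs and fresh training errors, the best rate is $S^{-5/4}$ up to logarithms, even if the threshold is known. For variational BEGRS, the number of inducing points imposes a floor that acquisition cannot lower. Larger gains require a change of surrogate, for example fitting the two regimes separately.

Three limitations remain. The matching upper bound concerns (2), and Proposition 3 is not shown to be sharp. For rules that tune the design or hyperparameters on the training errors themselves, the term $|U_Q|$ has not been removed from (6). Finally, Proposition 4 assumes exact arithmetic and does not address the cost of maximizing (9).

## Appendix A. Notation and standard facts

| Symbol | Meaning |
|---|---|
| $R=1/\ell$ | Half-length of the rescaled parameter interval |
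| $\lVert G\rVert$ | Norm in the Hilbert space of $K$ |
| $K_Z,\ P_Z$ | Conditional covariance and standard deviation |
| $D$ | Kernel determinant, equal to one for empty sets |
| $\Gamma_Z(x,z)$ | Sum of squared gaps between $x$ and $z$ |
| $\operatorname{sinc}t$ | $(\sin t)/t$ |

The following properties of the Gaussian Hilbert space are standard (see Steinwart et al., 2006; Wendland, 2005).

**(A1)** Each $G$ extends to an entire function with $|G(\zeta)|\le\|G\|e^{2(\operatorname{Im}\zeta)^2}$.

**(A2)** If $G\in L^2(\mathbb R)$ has Fourier transform supported in $[-\Omega,\Omega]$, then $\|G\|\le e^{\Omega^2/8}\|G\|_{L^2}$.

**(A3)** $\|(\cdot-x)^jK(\cdot,x)\|^2=j!/2^j$.

**(A4)** $P_Z(x)=\|K_Z(\cdot,x)\|$ is the largest value at $x$ of a function of norm at most one that vanishes on $Z$. Interpolating $G$ on $Z$ gives an error of at most $P_Z(x)\|G\|$ at $x$.

**(A5)** For $x,z\notin Z$, $|K_Z(x,z)|=D(Z\cup x,Z\cup z)/D(Z,Z)$. For interpolation on $Z$, the weight function of $z\in Z$ is

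$$v_z=K_{Z\setminus z}(\cdot,z)/P_{Z\setminus z}(z)^2,\qquad \|v_z\|=1/P_{Z\setminus z}(z).$$

## Appendix B. Proofs of the lower bounds

**Proof of Proposition 1.** Let $\varphi=\ln D$ and $H_{ij}=\partial^2\varphi/\partial a_i\partial b_j$. We show that $H/2$ is doubly stochastic.

Fix all coordinates except $a_i=x$ and $b_j=z$, and write $d(x,z)$ for the determinant. Let $\mathbf a',\mathbf b'$ be the remaining coordinates. For nearby $x<x'$ and $z<z'$, the Desnanot–Jacobi identity gives

$$d(x,z)d(x',z')-d(x,z')d(x',z)=D(\mathbf a',\mathbf b')\,D(\mathbf a'\cup\{x,x'\},\mathbf b'\cup\{z,z'\})>0.$$

Hence $H_{ij}\ge0$. Moreover,

$$\varphi(\mathbf a,\mathbf b+t\mathbf 1)=\varphi(\mathbf a,\mathbf b)+2t\sum_i(a_i-b_i)-nt^2.$$

Differentiating in $t$ and $a_i$ shows that each row of $H$ sums to $2$. By symmetry so does each column, and the operator norm of $H$ is at most $2$.

The vectors $\mathbf a_t=\mathbf a+t(\mathbf b-\mathbf a)$ are increasing for $0\le t\le1$, so

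$$\varphi(\mathbf a,\mathbf a)+\varphi(\mathbf b,\mathbf b)-2\varphi(\mathbf a,\mathbf b)=\int_0^1\!\!\int_0^1(\mathbf b-\mathbf a)^TH(\mathbf a_s,\mathbf a_t)(\mathbf b-\mathbf a)\,ds\,dt\le2\|\mathbf b-\mathbf a\|^2.$$

This is the left inequality in (4).

By Karlin and McGregor (1959), $q(\mathbf a,\mathbf b)=e^{\|\mathbf a-\mathbf b\|^2}D(\mathbf a,\mathbf b)$ is the probability that independent Brownian bridges from $a_i$ to $b_i$, of duration $1/2$, do not meet. This event is convex jointly in the endpoints and the centred bridges. Gaussian measures are log-concave, so $q$ is log-concave (Prékopa, 1973). It is also symmetric, which gives

$$q(\mathbf w,\mathbf w)\ge\sqrt{q(\mathbf a,\mathbf b)q(\mathbf b,\mathbf a)}=q(\mathbf a,\mathbf b).$$

For (5), take $\mathbf a=Z\cup x$ and $\mathbf b=Z\cup z$. Then $\|\mathbf a-\mathbf b\|^2=\Gamma_Z(x,z)$, and (A5) applies. □

The next lemma is a truncated-loss version of the classical argument by low-rank approximation.

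**Lemma 1.** *Let $g(p,q)=g_0+\operatorname{sgn}(p-q)g_1$ on $[0,\delta]^2$, with $g_0,g_1$ Lipschitz and $|g_1|\ge c_1>0$. If $\hat g$ is a sum of $n$ products of a function of $p$ and a function of $q$, then*

$$\iint\min\{1,(\hat g-g)^2\}\ge c/n.$$

*The constant depends only on $\delta$, $c_1$ and the Lipschitz constants.*

**Proof.** Take $k=\max\{4n,k_0\}$ for a large constant $k_0$, and $\Delta=\delta/(k+1)$. For $p\in(0,\Delta/2)$ and $q\in(\Delta/2,\Delta)$, consider the grid

$$p_i=p+i\Delta\quad(0\le i\le k),\qquad q_j=q+(j-1)\Delta\quad(1\le j\le k).$$

Let $\mathcal L$ be the sum of the truncated squared errors on it.

The matrix $g(p_i,q_j)-g(p_{i-1},q_j)$, $1\le i,j\le k$, is the sum of two parts. One is diagonal, with entries of modulus at least $2c_1$. The other has entries $O(\Delta)$, and hence bounded Frobenius norm. The corresponding matrix for $\hat g$ has rank at most $k/4$.

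If $\mathcal L<k/2$, delete the columns containing an error larger than one, together with the rows of the same indices. At least $k/2$ columns remain. The theorem of Eckart and Young (1936) then gives $c_1^2k\le8\mathcal L+C$.

In either case $\mathcal L\ge ck$. Integrating over $(p,q)$ bounds the integral below by $ck\Delta^2/4\ge c/n$. □

**Lemma 2.** *Let $\hat f$ be a combination of at most $S$ Gaussians of length scale $1/R$, with $\|\hat f\|\le e^\Psi$ and $\Psi\ge\ln(3S)$. For $f$ as in (1), there is a constant $C_0$ such that*

$$\mathcal E(\hat f)\ge\begin{cases}c/S,&R\le1,\\ c/(\Psi+R\sqrt\Psi),&1\le R\le C_0S,\\ c,&R>C_0S.\end{cases}$$

**Proof.** *First case.* The function $e^{R^2\theta^2}\hat f(\theta)$ is a sum of $S$ exponentials. Substituting $\theta=\tau+p-q$ gives a sum of $S$ products. The factor $e^{R^2\theta^2}$ lies in $[1,e]$ and is uniformly Lipschitz, so Lemma 1 applies on a small fixed square.

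*Second case.* Put $t=\min\{1,\sqrt\Psi/R\}$. On the Bernstein ellipse of parameter $e^t$ around $[-R,R]$, (A1) gives $|\hat f|\le e^{4\Psi}$. There is therefore a polynomial of degree $n$ whose uniform distance from $\hat f$ on the interval is at most $2t^{-1}e^{4\Psi-nt}$ (Trefethen, 2013, Theorem 8.2).

After the same substitution, this polynomial is a sum of $n+1$ products, so its loss is at least $c/n$. Take $n=\lceil C_1\Psi/t\rceil$. Since $t^{-1}\le C_0e^\Psi$, a large constant $C_1$ makes the squared approximation error an arbitrarily small multiple of $1/n$. Thus $\mathcal E(\hat f)\ge c/n$, where $n\le C(\Psi+R\sqrt\Psi)$.

*Third case.* One of the one-sided limits $\gamma$ of $f$ at $\tau$ satisfies $|\gamma|\ge|f_1(\tau)|$. If the loss is below a small constant, then $\hat f/\gamma\in[1/2,3/2]$ on a set of length at least $c$. In rescaled units, this set contains $k\ge cR$ increasing points $t_i$ spaced at least $2$ apart. The function

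$$\hat f/\gamma-2\sum_{i\text{ even}}K(\cdot,t_i)$$

alternates in sign on them, because $4\sum_{j\ge1}e^{-4j^2}<1/2$. It has at most $S$ positive coefficients, so its coefficient sequence has at most $2S$ sign changes. Descartes' rule for exponential sums gives $k-1\le2S$, and hence $R\le C_0S$. □

**Proof of Proposition 2.** By Lemma 2 we may assume $1\le R\le C_0S$. Work on $[-R,R]$, with design points $x_s=R\theta_s$, and put

$$g=\min\{S^{-1/4},\,R/(2S)\}.$$

Since $g/(4R)\ge cS^{-5/4}$, we may also assume $|U_Q|<g/(4R)$. Every subinterval of length $g/4$ then contains a *stable* point, meaning one where $\sum_s|u_s|\le Q$. The aim is to bound $\|\hat f\|$.

*Step 1: selecting a subset of the design.* Any $F=\sum_s\alpha_sK(\cdot,x_s)$ is the surrogate for the data $F(x_s)+\lambda_s\alpha_s$. At a stable point $x$, therefore,

$$|F(x)|\le Q\max_s|F(x_s)+\lambda_s\alpha_s|.\tag{11}$$

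For zero nuggets, let $Z$ be the whole design. Otherwise, let $Z$ maximize $D(Z,Z)\lambda^{-|Z|}$ over subsets of the design, a version of the maximal volume principle (Goreinov and Tyrtyshnikov, 2001). Adding, removing or exchanging one point cannot increase this quantity. By (A5) and the Cauchy–Schwarz inequality, for all $s$ and $z\in Z$,

$$P_Z(x_s)^2\le\lambda,\qquad P_{Z\setminus z}(z)^2\ge\lambda,\qquad |v_z(x_s)|\le\frac{P_{Z\setminus z}(x_s)}{P_{Z\setminus z}(z)}\le1.$$

The coefficients of $v_z$ are entries of the inverse kernel matrix of $Z$. This matrix is positive definite with diagonal entries at most $1/\lambda$, so all its entries have modulus at most $1/\lambda$.

For $x_s\notin Z$, the function

$$K_Z(\cdot,x_s)=K(\cdot,x_s)-\sum_{z\in Z}v_z(x_s)K(\cdot,z)$$

has coefficients of modulus at most one, and modulus at most $\lambda$ on the design. Thus (11) gives, at stable points,

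$$|v_z(x)|\le2Q^2,\qquad |K_Z(x,x_s)|\le2Q^2\lambda.\tag{12}$$

For zero nuggets the first bound is immediate and the second is not needed.

*Step 2: the standard deviation in a gap.* Let $x$ be stable and at distance at least $g/4$ from $Z$. The function

$$G(t)=K(t,x)\prod_{z\in Z}\Big(1+\frac{t-x}{x-z}\Big)$$

vanishes on $Z$ and equals one at $x$. By (A3), $\|G\|\le(1+4\sqrt S/g)^S$. As $g\ge1/(2S)$, (A4) gives

$$P_Z(x)\ge\exp(-CS\ln Q).\tag{13}$$

If $R\ge S^{3/4}$, then $g\ge S^{-1/4}/2$ and a second bound is available. Take

$$G(t)=\operatorname{sinc}^k\big(4e(t-x)/g\big),\qquad k=\lceil\ln(4Q^3)\rceil.$$

Here $G(x)=1$ and $|G|\le e^{-k}$ on $Z$. By (12), its interpolant has modulus at most $1/2$ at $x$. Hence $P_Z(x)\|G\|\ge1/2$. Since $G$ has bandwidth $4ek/g$ and $L^2$ norm at most one, (A2) gives

$$P_Z(x)\ge\exp(-C\sqrt S\ln^2Q).\tag{14}$$

Define $\Psi_0=S\ln Q$ if $R<S^{3/4}$, and $\Psi_0=\min\{S\ln Q,\sqrt S\ln^2Q\}$ otherwise. In both cases $P_Z(x)\ge e^{-C\Psi_0}$ and $\Psi_0\ge\max\{\sqrt S,\ln Q\}$.

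*Step 3: reaching a gap.* Fix a design point $z$. The segment from $z$ to the farther endpoint of $[-R,R]$ has length at least $R$, and $Z$ cuts it into at most $S+1$ pieces. One of them has length at least $g$.

In the first such piece, choose a stable point $x$ at distance between $g/4$ and $g/2$ from the end nearer to $z$. Step 2 applies to $x$, and

$$\Gamma_{Z\setminus z}(x,z)\le(S+1)g^2\le2\sqrt S.$$

If $z\in Z$, then (5), (A5) and $P_{Z\setminus z}\ge P_Z$ give

$$|v_z(x)|\ge\|v_z\|P_Z(x)e^{-2\sqrt S}.$$

If $z\notin Z$, then (5) gives $|K_Z(x,z)|\ge P_Z(z)P_Z(x)e^{-2\sqrt S}$. Comparison with (12) yields

$$\|v_z\|\le e^{C\Psi_0}\quad(z\in Z),\qquad P_Z(x_s)\le\lambda e^{C\Psi_0}\quad(x_s\notin Z).\tag{15}$$

*Step 4: the norm of the surrogate.* Write $\hat f=\sum_s\alpha_sK(\cdot,x_s)$. Then

$$\hat f=\sum_{z\in Z}\hat f(z)v_z+\sum_{x_s\notin Z}\alpha_sK_Z(\cdot,x_s).$$

For positive nuggets, $\hat f$ minimizes $\sum_s(y_s-F(x_s))^2/\lambda_s+\|F\|^2$. Comparison with $F=0$ bounds each residual $y_s-\hat f(x_s)=\lambda_s\alpha_s$ by $Q^2$ in modulus. Thus $|\hat f(z)|\le2Q^2$ and $|\alpha_s|\le Q^2/\lambda$. For zero nuggets, $|\hat f(z)|\le Q$ and the second sum is empty.

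In both cases (15) gives $\|\hat f\|\le e^{C\Psi_0}$. The definition of $\Psi_0$ and the bound $R\le C_0S$ imply

$$\Psi_0+R\sqrt{\Psi_0}\le CS^{5/4}\ln Q.$$

Lemma 2 completes the proof. □

**Proof of the Corollary.** Condition on the design and hyperparameters. Take $Q=CST$, with $C$ large enough that $\max_s|y_s|\le Q$ with probability at least $1/2$. Proposition 2 gives

$$E\,\mathcal E+|U_Q|\ge c/(S^{5/4}\ln(ST)).$$

For $\theta\in U_Q$, the variable $\hat f(\theta)$ is Gaussian with standard deviation at least $Q/\sqrt{ST}\ge1$. Its expected truncated squared error is therefore bounded below by an absolute constant. Hence $E\,\mathcal E\ge c|U_Q|$, and the two inequalities give the result. □

**Proof of Proposition 3.** Choose an output and a small neighbourhood of the given threshold point on which that output's jump is bounded away from zero. Fix all inputs except $\theta_1$ and one other, and rotate these two so that $\theta_1-\tau=(p-q)/\sqrt2$.

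An isotropic Gaussian factorizes in any orthogonal coordinates. In (i), the chosen output of (8) is thus a sum of $Vm$ products. In (ii), take $\theta_2$ as the second input. Terms belonging to the same run and latent process then merge, leaving $VS$ products. Apply Lemma 1 and integrate over the fixed inputs.

In (iii), comparing the penalized least squares criterion with its value at zero gives $\|\hat f\|\le|B|\,\|\mathbf y\|/\sigma$. Fixing the lag does not increase this norm and leaves $S$ Gaussians in $\theta$. Apply Lemma 2 on a small interval around $\tau$, rescaled to $[-1,1]$. Its constants are uniform over a neighbourhood of lags, over which we integrate. □

## Appendix C. Proof of the upper bound

**Proof of Proposition 4.** Work in the coordinate $x$, with $S$ large. The rescaled parameter interval contains $[-R/4,R/4]$ and lies in $[-2R,2R]$, where $R=S/L$. The threshold is at a point $x_\tau$ with $|x_\tau|\le h/2$. The function $\psi$ is at most $\rho^2$ and has Lipschitz constant $1/(\rho L^2)$.

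*Step 1: existence and size.* By compactness, $\Phi$ has a maximizer $X$ among sets of at most any given size. Removing a point cannot increase $\Phi$, so $P_{X\setminus z}(z)\ge e^{-\psi(z)}$ for $z\in X$.

Suppose $\psi(z)\le r^2$ with $r\ge1$. By (A4), some function of norm at most one vanishes on $X\setminus z$ and is at least $e^{-r^2}$ at $z$. By (A1), its modulus is at most $e^{8r^2}$ on the disc of radius $2r$ about $z$. Jensen's formula bounds its zeros within distance $r$ by $9r^2/\ln2$. Consequently,

$$\text{an interval of length } r \text{ containing } z \text{ holds at most } 14r^2 \text{ points of } X.\tag{16}$$

Apply this with $r=\rho$ on $|x|\le\rho^3L^2$, and with $r=\sqrt{3L}$ elsewhere. It gives

$$|X|\le C(\rho^4L^2+R\sqrt L)\le S/2.$$

This bound does not depend on the imposed size limit, so a global maximizer exists.

Let $u_z$ be its interpolation weights. Adding or exchanging an admissible point $x$ cannot increase $\Phi$, so

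$$P_X(x)\le e^{-\psi(x)},\qquad |u_z(x)|\le\frac{P_{X\setminus z}(x)}{P_{X\setminus z}(z)}\le\exp\Big(\frac{|x-z|}{\rho L^2}\Big).\tag{17}$$

*Step 2: one inadmissible point.* We claim that, for any finite admissible set $W$ and $|w_0|<h$,

$$\Phi(W\cup w_0)\le e^{2+20\rho h}\,\Phi(X).\tag{18}$$

Let $G$ be the extremal function in (A4) for $W$ and $w_0$, multiplied by $\sqrt{\Phi(W)/\Phi(X)}$. Then $\|G\|\le1$. Maximality of $X$ gives $|G(t)|\le e^{-\psi(t)}$ at admissible $t$. In particular, $\ln|G(t)|\le1-\rho^2$ for real $t$ with $h\le|t|\le2\rho$.

Consider the domain $|h^2-\zeta^2|<\rho^2$, slit along the real points with $|\zeta|\ge h$. There $\ln|G|\le4\rho^2$, by (A1). The map $\zeta\mapsto\sqrt{h^2-\zeta^2}$ sends this domain into a half-disc of radius $\rho$, the slits to its diameter and the remaining boundary to its arc. The harmonic measure of the arc at the image of $w_0$ is

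$$\frac4\pi\arctan\frac{\sqrt{h^2-w_0^2}}\rho\le\frac{2h}\rho.$$

The maximum principle gives $\ln|G(w_0)|\le1-\rho^2+10\rho h$. Since $\Phi(W\cup w_0)/\Phi(X)=G(w_0)^2e^{2\psi(w_0)}$, this proves (18).

*Step 3: decay of the weights.* Take $z\in X$ and an admissible $x\notin X$ at distance $\delta\ge\rho$ from $z$. Let $\mathbf a=(X\setminus z)\cup x$, $\mathbf b=X$ and $\mathbf w=(\mathbf a+\mathbf b)/2$.

By (16), the segment from $z$ to $x$ is cut into at most $28\rho\delta$ pieces. The Cauchy–Schwarz inequality gives $\|\mathbf a-\mathbf b\|^2\ge\delta/(28\rho)$.

Each coordinate of $\mathbf w$ is either a point of $X$ or the midpoint of consecutive points of $X\cup x$. At most one of them is inadmissible, and $\sum_i|w_i-b_i|=\delta/2$. Using (A5), the right inequality in (4), and then (18),

$$|u_z(x)|=\frac{D(\mathbf a,\mathbf b)}{D(X,X)}\le e^{-\delta/(28\rho)}\frac{D(\mathbf w,\mathbf w)}{D(X,X)}\le\exp\Big(2+600L+\frac\delta{\rho L^2}-\frac\delta{28\rho}\Big).$$

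Together with (17), this shows that at admissible points

$$|u_z(x)|\le\begin{cases}e,&|x-z|\le\rho L^2,\\ e^{-L^2/56},&|x-z|>\rho L^2.\end{cases}\tag{19}$$

By (16), at most $C\rho^2L^2=C\sqrt S$ points fall in the first case. This proves the first bound in (10).

*Step 4: bias.* Let $k=\lceil2L\rceil$, and let $\kappa_\Omega$ be the probability density proportional to $\operatorname{sinc}^{2k}(\Omega t/(2k))$. It has bandwidth $\Omega$. Its mass outside $|t|\le15L/\Omega$ is at most $C\sqrt k\,e^{-2k}\le CS^{-3}$.

Let $\chi$ be the indicator of $[-4R,4R]$ convolved with a fixed Schwartz function of integral one and bandwidth one. On the parameter interval, $|\chi-1|\le CS^{-3}$. Regarding $f_0,f_1$ as polynomials in $x$, define

$$F_\Omega=\big[f_0+f_1\cdot(\operatorname{sgn}*\kappa_\Omega)(\cdot-x_\tau)\big]\chi.$$

By (A2), $\|F_\Omega\|\le C\sqrt S\,e^{(\Omega+1)^2/8}$. On the parameter interval, $F_\Omega-f$ is bounded, and it is $O(S^{-3})$ at distance at least $15L/\Omega$ from $x_\tau$. By (A4), the bias at $x$ is at most

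$$\sum_{z\in X}|u_z(x)|\,|f(z)-F_\Omega(z)|+P_X(x)\|F_\Omega\|+|F_\Omega(x)-f(x)|.\tag{20}$$

For admissible $|x|\le2\rho L^2$, choose $\Omega=\rho$. Then $F_\rho-f=O(S^{-3})$ at all admissible points, and $P_X(x)\le e^{2-\rho^2}$. By (19), expression (20) is $O(S^{-2})$.

For $|x|>2\rho L^2$, choose $\Omega=1$. Then $P_X(x)\|F_1\|\le CS^{-5/2}$. Design points within $15L$ of $x_\tau$ are farther than $\rho L^2$ from $x$, so their weights are at most $e^{-L^2/56}$. At the other design points, and at $x$, $F_1-f=O(S^{-3})$. Again (20) is $O(S^{-2})$, which completes (10).

*Step 5: the two-stage rule.* The first stage uses $O(\sqrt S)$ runs. Except with probability $2Se^{-cT}$, all its errors are smaller than $|f_1(\tau)|/4$. On this event, for large $S$, every retained cell contains the threshold, and $|\hat\tau-\tau|\le2S^{-2}\le\ell h/2$. The size bound in Step 1 holds for any $\hat\tau$, so the budget is always respected.

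The inadmissible interval has length $2\ell h=60S^{-5/4}L^3$, and the integrand of (3) is at most one there. Elsewhere, (10) bounds the expected squared error by $C(S^{-4}+\sqrt S/T)$. For $T\ge S^{7/4}$, the expected loss is therefore at most $CS^{-5/4}\ln^3S$. □
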